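# Efficient Tests for Distributional Treatment Effects with Any Number of Locations

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-location tests compare two interventional outcome laws through a kernel witness evaluated at selected points. Zenati and Gretton (2026) showed that their doubly robust test, DR-ME, attains the efficient Gaussian experiment for a fixed set of locations and contiguous alternatives. We determine when this experiment is attainable for an arbitrary number of locations. We give an explicit formula that lifts any test of the Gaussian experiment to a test based on doubly robust features. The two power functions agree up to a finite-sample error that depends on three conditions on scalar contrasts, with no further dependence on the test, the signal or the number of locations. Only an upper bound on the second moment of the features is needed, and the data may be collected adaptively. With oracle nuisances, attainment is possible if and only if single observations are negligible in each standardized contrast. For partition kernels with $J$ locations and $n$ observations, this means exactly $J=o(n)$. Throughout that range we obtain the noncentral chi-square power of DR-ME with estimated nuisances, and show that no test has better worst-case power.

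## 1 Introduction

A treatment can change the shape of an outcome distribution in a small region and leave the mean intact. The analyst rarely knows the region in advance. Finding it requires many candidate locations, and their number should grow with the sample size.

Counterfactual mean embeddings represent interventional laws in a reproducing kernel Hilbert space (Muandet et al., 2021). They support doubly robust global tests (Martinez Taboada et al., 2023; Fawkes et al., 2024) and efficient Hilbert-valued estimation (Luedtke and Chung, 2024). Recent work treats adaptive designs (Zenati et al., 2025), conditional effects (Jain and Luedtke, 2026), and held-out tests with learned deep kernels (Leman et al., 2026).

Finite-location tests also indicate where two laws differ (Chwialkowski et al., 2015; Jitkrittum et al., 2016). The closest work to ours is the causal version of Zenati and Gretton (2026). Their Theorem 3.1 fixes $J$ locations and a smooth path of alternatives at distance $n^{-1/2}$. It shows that the mean of the doubly robust features has the efficient Gaussian limit, so that the Hotelling statistic has a noncentral $\chi^2_J$ limit. The theorem does not cover growing location sets or noncontiguous alternatives, and learned locations are handled through a separate split.

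General Gaussian approximations go part of the way. They restrict the acceptance region to convex sets or balls, with limits on the dimension (Bentkus, 2003; Fang and Koike, 2024), or to rectangles (Chernozhukov et al., 2017). Quadratic statistics have their own theory (Bai and Saranadasa, 1996; Chen and Qin, 2010). Le Cam equivalence covers all procedures, but needs a likelihood model and restrictions on smoothness or dimension (Nussbaum, 1996; Ray and Schmidt-Hieber, 2018). For $J$ multinomial cells, the bound of Carter (2002) is of order $J\log J/\sqrt n$.

We take a different route. Given a Gaussian test, we estimate its *power function* at the unknown witness by an estimator that is unbiased whenever the features are. We prove that this estimator nearly lies in $[0,1]$. It can therefore serve as a rejection probability, and the resulting test inherits the Gaussian power function.

Several ingredients are known. The product form of our estimator is that of the Poisson estimator (Beskos et al., 2006), and for independent data its variance is described by the Poisson Fock-space isometry (Last and Penrose, 2011). Smoothing a bounded function, changing its inputs and rounding the result is the strategy of Mossel et al. (2010), whose invariance principle extends Rotar' (1979). Kunisky (2024) compares orthogonal expansions across noise models. Our interpolation resembles the forward–backward calculus of Klein et al. (2006). The new step is a potential that contains the gradient of the interpolated statistic. It removes the need for higher moments, hypercontractivity and independence.

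We make four contributions. First, we prove a dimension-free attainment theorem for every Gaussian test. Second, we give a necessary and sufficient condition for attainment. Third, we show that any location search can be calibrated without a learning split. Fourth, we obtain the exact optimal power for partition kernels with $J=o(n)$.

Section 2 defines the lifted statistic, and Section 3 states the efficiency results. Section 4 treats learned locations, and Section 5 treats partition kernels. All proofs are in the appendix.

## 2 Finite-location witnesses and lifted statistics

Let $Z=(X,A,Y)$ consist of covariates, a binary treatment and an outcome. For a bounded kernel $k_Y$ and locations $V=(v_1,\dots,v_J)$, put $k_V(y)=(k_Y(v_j,y))_{j\le J}$. The witness is
$$\mu_V=\mathbb E\,k_V(Y(1))-\mathbb E\,k_V(Y(0)).$$
It vanishes when the two interventional laws agree. We write $|\cdot|$ for the Euclidean norm of a vector and the Hilbert–Schmidt norm of an array.

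**Identification.** We assume consistency, conditional exchangeability, and $\pi(a\mid X):=P(A=a\mid X)\ge\underline\pi>0$. With $m_a(x)=\mathbb E_P[k_V(Y)\mid A=a,X=x]$, we then have $\mu_V(P)=\mathbb E_P[m_1(X)-m_0(X)]$.

**Orthogonal feature.** For working nuisances $\eta=(\pi',m_0',m_1')$, let
$$z(Z;\eta)=\sum_{a=0}^1(2a-1)\Big[\frac{\mathbf 1\{A=a\}}{\pi'(a\mid X)}\{k_V(Y)-m_a'(X)\}+m_a'(X)\Big].$$
Conditioning on $X$ gives
$$\mathbb E_Pz(Z;\eta)-\mu_V(P)=\sum_a(2a-1)\,\mathbb E_P\Big[\frac{\pi(a\mid X)-\pi'(a\mid X)}{\pi'(a\mid X)}\{m_a(X)-m_a'(X)\}\Big].\tag{1}$$
At the true nuisances, $\psi=z-\mu_V$ is the canonical gradient (Zenati and Gretton, 2026, Proposition 2.1). Write $\Sigma_V=\operatorname{Var}\psi$ and $\Lambda_V=\mu_V^\top\Sigma_V^{-1}\mu_V$.

**Sampling and conditions.** The observations $Z_1,\dots,Z_n$ are adapted to a filtration $(\mathcal F_i)$. The initial field $\mathcal F_0$ may contain a pilot sample. It determines $V$ and a matrix $\Gamma\succ0$, and we condition on it throughout. Let $\hat\eta_i$ be $\mathcal F_{i-1}$-measurable, and set
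$$\hat z_i=z(Z_i;\hat\eta_i),\qquad \xi_i=\Gamma^{-1/2}\hat z_i .$$
This covers an independent nuisance split, online refitting and adaptive treatment assignment.

Let $\mu$ be the witness and $\delta>0$. We use three conditions on the law of $\xi_i$ given $\mathcal F_{i-1}$, whose expectation we denote by $\mathbb E_{i-1}$. Each is required for all unit vectors $u$.

- **(C1) Bias.** $|u^\top(\mathbb E_{i-1}\xi_i-\Gamma^{-1/2}\mu)|\le\delta/\sqrt n$.
- **(C2) Second moment.** $\mathbb E_{i-1}(u^\top\xi_i)^2\le1$.
- **(C3) Tails.** $\mathbb E_{i-1}\big[|u^\top\xi_i|\,\mathbf 1\{|u^\top\xi_i|>\delta\sqrt n\}\big]\le\delta/\sqrt n$.

By (1) and Cauchy–Schwarz, (C1) with $\delta\to0$ follows from the usual product-rate condition, imposed uniformly on standardized contrasts. Condition (C2) asks only that $\Gamma$ be an upper bound. Condition (C3) holds if $|\xi_i|\le\delta\sqrt n$. By Markov's inequality it also holds, for any $J$, if $\mathbb E_{i-1}|u^\top\xi_i|^q\le C_q$ for some $q>2$ and $\delta\ge C_q^{1/q}n^{1/q-1/2}$.

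**Lifted statistic.** Choose $\epsilon\in(0,1/4]$ and put
$$s=(1-\epsilon)n,\qquad t=\frac{s}{1+3\epsilon}\ge(1-4\epsilon)n.$$
The Gaussian experiment observes $G\sim N(\mu,\Gamma/t)$. For a square-integrable statistic $F(G)$, let $\beta_F(\mu)=\mathbb E_\mu F(G)$. This function is smooth even if $F$ is not. Draw $N\sim\mathrm{Poisson}(s)$ independently of the data. The *lift* of $F$ is
$$\hat F=\Big[\prod_{i=1}^{N\wedge n}\big(1+s^{-1}\hat z_i^\top\nabla\big)\,\beta_F\Big](0).\tag{2}$$
The lift is linear in $F$ and preserves constants.

A *rule with $D$ outputs* is a measurable probability vector $(F_1,\dots,F_D)$ on $\mathbb R^J$. Its lift outputs $d$ with probability $(\hat F_d)_+/\sum_e(\hat F_e)_+$. For a test $F:\mathbb R^J\to[0,1]$, this amounts to rejecting with probability $\hat F$ clipped to $[0,1]$.

For example, fix a level $\alpha\in(0,1)$ and let
$$H_J(\lambda)=\Pr\{\chi^2_J(\lambda)>\chi^2_{J,1-\alpha}\}.$$
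The Gaussian chi-square test has $\beta_F(\mu)=H_J(t\mu^\top\Gamma^{-1}\mu)$. Its lift, which we call *lifted DR-ME*, is
$$\hat F=\sum_{m\ge0}H_J^{(m)}(0)\Big(\frac{2t}{s^2}\Big)^m\sum_{\mathcal I}\prod_{\{i,l\}\in\mathcal I}\hat z_i^\top\Gamma^{-1}\hat z_l ,$$
where $\mathcal I$ ranges over sets of $m$ disjoint pairs from $\{1,\dots,N\wedge n\}$.

## 3 Efficient testing in arbitrary dimension

**Theorem 3.1 (Dimension-free attainment).** Let $J\ge1$ be arbitrary and let $0<\delta\le\epsilon^2$. Let $p$ be the probability that one of (C1)–(C3) fails for some $i\le n$, and put $\bar p=p+1/(\epsilon^2n)$.

(i) Let $F(G)$ be real with finite standard deviation $\sigma_F$. Outside an event of probability at most $\bar p$, the same for all $F$, the lift $\hat F$ equals a random variable $F^*$ such that, for every $c\in\mathbb R$,
$$|\mathbb EF^*-\mathbb EF(G)|\le\frac{2\delta\sigma_F}{\sqrt\epsilon},\qquad \mathbb E(F^*-c)^2\le e^{\delta^2/\epsilon}\,\mathbb E(F(G)-c)^2,$$
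$$\mathbb E|F^*-c|\le\mathbb E|F(G)-c|+\frac{24\,\delta\sigma_F}{\epsilon^2}.$$

(ii) For every rule with $D$ outputs, the total variation distance between the output laws of the lifted rule and the Gaussian rule is at most
$$\frac{13\sqrt D\,\delta}{\epsilon^2}+\bar p .$$

In particular, lifted DR-ME satisfies
$$\big|\Pr(\text{reject})-H_J(t\,\mu^\top\Gamma^{-1}\mu)\big|\le19\,\delta/\epsilon^2+\bar p.\tag{3}$$

The proof is in Appendix A. The statistic does not depend on $\delta$. For fixed $\epsilon$, the test therefore has asymptotic size $\alpha$ whenever $\delta,p\to0$. If also $\Gamma=(1+o(1))\Sigma_V$ in the sense of quadratic forms, and $\epsilon\to0$ slowly, the efficient Gaussian experiment is attained.

**Remark 3.2 (Fixed locations).** Take $V$ fixed, $\Sigma_V\succ0$ and an independent nuisance split, with the boundedness, consistency and product-rate conditions of Zenati and Gretton (2026) holding at the sampling law. Let $\Gamma$ be $1+\epsilon$ times a consistent estimate of $\Sigma_V$. Under local alternatives, those three conditions give (C3), (C2) and (C1) respectively. If $n\Lambda_V\to\lambda$ and $\epsilon\to0$ slowly, (3) gives the limiting power $H_J(\lambda)$ of their Theorem 3.1.

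**Remark 3.3 (Why the statistic changes).** Substituting the feature mean into the Gaussian test does not give (3). Suppose the features are Gaussian with covariance $(1-e)\Gamma$, where $e\to0$ and $e\sqrt J\to\infty$. The null mean of the quadratic statistic then falls by many standard deviations. Its rejection probability tends to zero at every noncentrality of order $\sqrt J$. The lift corrects for the unknown covariance automatically.

The tail condition is also necessary. Consider i.i.d. data, location sets $V_n$ of any sizes $J_n$, and laws $P_n$ with a common positivity constant. Assume $\mu_{V_n}(P_n)=0$, and let $\psi_n$ and $\Sigma_n\succ0$ be the canonical gradient and its covariance.

Let $\mathcal N_n(r)$ be the set of laws $P$ with the same propensity as $P_n$ and $dP/dP_n\le1+r$. Call $(t_n)$ *attainable on* $\mathcal N_n(r_n)$ if, for every sequence of Gaussian tests $F_n$, there are tests $\varphi_n(Z_1,\dots,Z_n)$ with
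$$\sup_{P\in\mathcal N_n(r_n)}\big|\mathbb E_P\varphi_n-\mathbb EF_n(G)\big|\to0,\qquad G\sim N(\mu_{V_n}(P),\Sigma_n/t_n).$$

**Theorem 3.4 (Characterization).** The following are equivalent.

(a) For every $c>0$,
$$\sup_{a:\,a^\top\Sigma_na=1}\ n\,P_n\big(|a^\top\psi_n|>c\sqrt n\big)\to0.\tag{4}$$

(b) For every $r_n\downarrow0$, some sequence with $t_n/n\to1$ is attainable on $\mathcal N_n(r_n)$.

(c) For every $r_n\downarrow0$, some sequence with $\liminf t_n/n>0$ is attainable on $\mathcal N_n(r_n)$.

The proof is in Appendix B. The supremum in (4) is outside the probability, so the condition concerns one scalar contrast at a time. Lindeberg's condition, taken uniformly over contrasts, implies it. When (4) fails, some Gaussian test cannot be matched even with known nuisances and any constant factor more data.

The power in (3) is also optimal among all tests. Whenever $\|\mu^\top\Sigma_n^{-1}\psi_n\|_\infty\le1/2$, define
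$$dP_{n,\mu}=(1+\mu^\top\Sigma_n^{-1}\psi_n)\,dP_n .$$

**Proposition 3.5 (Power envelope).** Assume (4), and let $0<\lambda_n=O(\sqrt{J_n})$. Let $\Pi_n$ be the law of $\mu$ when $\Sigma_n^{-1/2}\mu$ is uniform on the sphere of radius $\sqrt{\lambda_n/n}$. Suppose $P_{n,\mu}$ is defined on a set $\mathcal U_n$ with $\Pi_n(\mathcal U_n)\to1$. Then $P_{n,\mu}$ has witness $\mu$, and all tests with $\mathbb E_{P_n}\varphi_n\le\alpha+o(1)$ satisfy
$$\int\mathbb E_{P_{n,\mu}}\varphi_n\ \Pi_n(d\mu\mid\mathcal U_n)\le H_{J_n}(\lambda_n)+o(1).$$

The proof is in Appendix B. For a fixed null law and fixed $V$, the assumptions hold automatically.

## 4 Learning locations without a learning split

Let $V$ be a dictionary of $J$ candidates, and let $\mathcal S$ be a family of $j$-element subsets of it. For $S\in\mathcal S$, put $T_S(x)=t\,x_S^\top\Gamma_{SS}^{-1}x_S$. Let $\hat S:\mathbb R^J\to\mathcal S$ be any measurable search, such as greedy or exhaustive maximization of $T_S$. Let $F$ reject for large $T_{\hat S(G)}(G)$, with size exactly $\alpha$ under $N(0,\Gamma/t)$.

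**Corollary 4.1 (Calibration after any search).** In the setting of Theorem 3.1, put $e_n=19\delta/\epsilon^2+\bar p$. The rejection probability of the lifted test is within $e_n$ of $\beta_F(\mu)$, and hence within $e_n$ of $\alpha$ under the null. For exhaustive search it is at least
$$\max_{S\in\mathcal S}\Pr\big\{\chi^2_j(T_S(\mu))>\chi^2_{j,\,1-\alpha/|\mathcal S|}\big\}-e_n .$$

The same observations serve for selection and for testing, and $e_n$ does not depend on $\mathcal S$ or on the search. Kübler et al. (2020) avoid splitting for linear combinations of finitely many base statistics by selective inference. Here the selection rule is unrestricted. To report a location set together with the decision, apply Theorem 3.1(ii) with $D=|\mathcal S|+1$.

## 5 Partition kernels

We now verify the conditions with every unknown quantity estimated. Divide the outcome space into $M=J+1$ cells. Let $k_Y(v,y)$ indicate that $v$ and $y$ share a cell, and place one location in each of the first $J$ cells. Identify an outcome with its cell, and put $p_a(y\mid x)=M\,P(Y=y\mid A=a,X=x)$. The model $\mathcal M_B$ requires $\pi\ge1/B$ and $1/B\le p_a\le B$, for a constant $B$.

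The data are i.i.d., with a pilot sample of size $n_\eta$. Half of the pilot sample gives fits $\hat\pi$ and $\hat p_a$ obeying the same bounds, and the conditional densities $\hat p_a$ determine $\hat m_a$. Define
$$e_\pi=\|\hat\pi(1\mid\cdot)-\pi(1\mid\cdot)\|_{L_2(P_X)},\qquad e_m=\max_{a,y}\|\hat p_a(y\mid\cdot)-p_a(y\mid\cdot)\|_{L_2(P_X)}.$$
Let $\hat P$ combine these fits with the empirical covariate law of the other half. Set $\Gamma=(1+\epsilon)\,\mathbb E_{\hat P}[\hat z\hat z^\top]$.

**Corollary 5.1 (Exact power up to $J=o(n)$).** Let $P_n\in\mathcal M_B$ and $J=J_n$.

(i) Suppose $J=o(n)$, $\log M=o(n_\eta)$, $e_\pi+e_m=o_p(1)$ and $e_\pi e_m=o_p(n^{-1/2})$. If $\epsilon\to0$ slowly enough, lifted DR-ME rejects with probability $H_J(n\Lambda_V(P_n))+o(1)$.

(ii) Suppose the $P_n$ are null laws, $J=o(n)$ and $0<\lambda_n=O(\sqrt J)$. Every sequence of tests with asymptotic level $\alpha$ at $P_n$ has power at most $H_J(\lambda_n)+o(1)$ at some laws in $\mathcal M_{2B}$ with $n\Lambda_V=(1+o(1))\lambda_n$.

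(iii) For null laws $P_n$, condition (4) holds if and only if $J=o(n)$.

The proofs for Sections 4 and 5 are in Appendix C. If $n_\eta=o(n)$, the pilot sample has no asymptotic cost. Part (iii) concerns attainment of *all* Gaussian tests. Particular testing problems can behave like Gaussian ones for longer, as uniformity testing does up to $J=o(n^2)$ (Kipnis, 2026).

## 6 Discussion

The number of locations affects attainment of the efficient Gaussian experiment only through the bias, second moment and tails of individual contrasts. This allows growing dictionaries, arbitrary searches and adaptively collected data.

Some limitations remain. Formula (2) has exponentially many terms, and we give no fast algorithm for a general test. Nuisances must be fitted on past or independent data, so ordinary cross-fitting is not covered. When $J>n$, finding a tight bound $\Gamma$ requires structure beyond the sample covariance. Finally, we do not claim that the factors $\epsilon^{-2}$ and $\sqrt D$ are optimal.

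# Appendix

**Organization.** Appendix A proves a comparison lemma and Theorem 3.1. Appendix B proves the other results of Section 3. Appendix C proves the two corollaries. We write $\partial_a=a^\top\nabla$, and $\zeta$ denotes an independent $N(0,I_J)$ vector.

## A Proof of the attainment theorem

### A.1 A comparison lemma

**Lemma A.1.** Let $s>0$, $0<\epsilon\le1/4$, $0<\delta\le\sqrt\epsilon$ and $\theta\in\mathbb R^J$, and put $b=\delta/\sqrt s$. Let $(\xi_i)_{i\ge1}$ be adapted. Suppose that almost surely, for all $i$ and all unit vectors $a$,
$$|\mathbb E_{i-1}\xi_i-\theta|\le b,\qquad\mathbb E_{i-1}\xi_i\xi_i^\top\preceq I,\qquad\mathbb E_{i-1}\big[|a^\top\xi_i|\mathbf 1\{|a^\top\xi_i|>\delta\sqrt s\}\big]\le b .$$
Let $v_*=(1+3\epsilon)s$ and $\Xi\sim N(s\theta,v_*I)$. Let $f(\Xi)$ have finite standard deviation $\sigma$. Put $h_v(x)=\mathbb Ef(x+\sqrt v\zeta)$ and
$$f^*=\Big[\prod_{i\le N}(1+\partial_{\xi_i})\,h_{v_*}\Big](0),$$
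where $N\sim\mathrm{Poisson}(s)$ is independent of the filtration. Then, for all $c\in\mathbb R$,
$$|\mathbb Ef^*-\mathbb Ef(\Xi)|\le\sqrt2\,\delta\sigma/\sqrt\epsilon,\tag{5}$$
$$\mathbb E(f^*-c)^2\le e^{\delta^2/(2\epsilon)}\,\mathbb E(f(\Xi)-c)^2,\tag{6}$$
$$\mathbb E|f^*-c|\le\mathbb E|f(\Xi)-c|+20\,\delta\sigma/\epsilon^2.\tag{7}$$

*Proof.* We may assume $\sigma>0$. Until Step 4, let $f$ be a finite linear combination of sines and cosines of linear forms.

**Step 1: interpolation.** Let $(N_u)$ be an independent Poisson process of rate one, with $N_s=N$. Put $\kappa=1+2\epsilon$. For $0\le u\le s$, define
$$W_u=\prod_{i\le N_u}(1+\partial_{\xi_i})\,h_{\epsilon s+\kappa u},\qquad x_u=(s-u)\theta+\sqrt{\kappa(s-u)}\,\zeta .$$
Then $W_s(x_s)=f^*$. Realizing $\Xi$ as $x_0$ plus independent $N(0,\epsilon sI)$ noise, we also have $W_0(x_0)=\mathbb E[f(\Xi)\mid x_0]$.

Let $U_u$ be a vector whose entries are fixed affine combinations of $W_u$ and its partial derivatives. Between jumps, $\partial_uU_u=(\kappa/2)\sum_j\partial_j^2U_u$. At the $i$th jump, $U$ becomes $U+\partial_{\xi_i}U$. For a smooth function $g$ with bounded derivatives,
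$$\frac d{du}\mathbb Eg(x_u)=\mathbb E\Big[-\partial_\theta g-\frac\kappa2\sum_j\partial_j^2g\Big](x_u).$$

Let $\Psi$ be linear, or the squared norm, or the norm when $U$ has a positive constant entry. Write
$$R(U,\Delta)=\Psi(U+\Delta)-\Psi(U)-\Psi'(U)\Delta .$$
Apply Dynkin's formula to $N_u$ conditionally on $(\xi_i)$, use the chain rule, and take expectations. The two terms containing $\Psi'(U)\sum_j\partial_j^2U$ cancel, leaving
$$\frac d{du}\mathbb E\Psi(U_u(x_u))=\mathbb E\Big[\Psi'(U)\,\partial_{\xi-\theta}U+R(U,\partial_\xi U)-\frac\kappa2\sum_j\Psi''(U)[\partial_jU,\partial_jU]\Big].\tag{8}$$
On the right, $\xi=\xi_{N_u+1}$ and all functions are evaluated at $(u,x_u)$.

To justify the differentiation, note that every term is bounded by a constant times $\prod_{i\le N_s+1}(1+C|\xi_i|)^2$, with $C$ depending on the frequencies of $f$. This product is integrable, because each factor has conditional mean at most $(1+C\sqrt J)^2$.

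Given $N_u$, $\mathcal F_{N_u}$ and $\zeta$, the vector $U$ and its derivatives are fixed, and $\xi$ satisfies the three hypotheses. We bound the integrand of (8) under this conditional law.

**Step 2: second moments.** For $\Psi=|\cdot|^2$, the conditional mean of the integrand is at most
$$2b|U||\nabla U|+|\nabla U|^2-\kappa|\nabla U|^2\le\frac{b^2}{2\epsilon}|U|^2 .$$
By Grönwall's inequality,
$$\mathbb E|U_u(x_u)|^2\le e^{\delta^2/(2\epsilon)}\,\mathbb E|U_0(x_0)|^2\le2\,\mathbb E|U_0(x_0)|^2.\tag{9}$$
Taking $U=W-c$ and using Jensen's inequality proves (6).

Bessel's inequality for the Hermite polynomials of degrees one and two gives
$$v|\nabla h_v(x)|^2+\tfrac12v^2|\nabla^2h_v(x)|^2\le\operatorname{Var}f(x+\sqrt v\zeta).$$
Take $v=\epsilon s$ and average over $x=x_0$. The right side has mean at most $\sigma^2$. Applying (9) to $\nabla W$ and $\nabla^2W$ therefore yields
$$\mathbb E|\nabla W_u(x_u)|^2\le\frac{2\sigma^2}{\epsilon s},\qquad\mathbb E|\nabla^2W_u(x_u)|^2\le\frac{4\sigma^2}{\epsilon^2s^2}.\tag{10}$$
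At $u=0$, both bounds hold with half these constants.

For $U=W$ and $\Psi$ the identity, the right side of (8) is at most $b\,\mathbb E|\nabla W|$ in absolute value. Integrating and using (10) proves (5).

**Step 3: the potential.** Set $\ell=2\delta\sqrt s/\epsilon$ and $\gamma=8\delta\sigma/\epsilon^2$. Take
$$U=(W-c,\ \gamma,\ \ell\nabla W),\qquad\Psi=|\cdot|.$$
Let $g=\nabla|U|$, so that $|g|\le|\nabla W|+\ell|\nabla^2W|$. The jump $\Delta=\partial_\xi U$ has component $g^\top\xi$ along $U/|U|$. Write $\Delta_\perp$ for its part orthogonal to $U$. We claim that
$$R(U,\Delta)\le\frac{\kappa|\Delta_\perp|^2}{2|U|}+\min\Big\{\frac{(g^\top\xi)^2}{2|U|},\ 2|g^\top\xi|\,\mathbf 1\{|g^\top\xi|>\epsilon|U|\}\Big\}.\tag{11}$$

The first bound in the minimum follows from $|U+\Delta|\le(|U+\Delta|^2+|U|^2)/(2|U|)$. For the second, suppose first that $|g^\top\xi|\le\epsilon|U|$. Then
$$|U+\Delta|=\sqrt{(|U|+g^\top\xi)^2+|\Delta_\perp|^2}\le|U|+g^\top\xi+\frac{|\Delta_\perp|^2}{2(1-\epsilon)|U|},$$
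and $1/(1-\epsilon)\le\kappa$. Otherwise use
$$|U+\Delta|\le|U+\Delta_\perp|+|g^\top\xi|\le|U|+\frac{|\Delta_\perp|^2}{2|U|}+|g^\top\xi| .$$
This proves (11).

The conditional mean of $|\Delta_\perp|^2$ is at most $\sum_j|(\partial_jU)_\perp|^2$. Also $\Psi''(U)[\partial_jU,\partial_jU]=|(\partial_jU)_\perp|^2/|U|$. Hence the last term of (8) absorbs the first term of (11). What remains is at most $b|g|$ plus the conditional mean of the minimum in (11). There are two cases.

- Suppose $\ell|\nabla^2W|\le|\nabla W|$. Then $|g|\le2|\nabla W|\le2|U|/\ell$, so $\epsilon|U|\ge\delta\sqrt s\,|g|$. By the tail hypothesis, what remains is at most $3b|g|\le6b|\nabla W|$.
- Suppose $\ell|\nabla^2W|>|\nabla W|$. Then $|g|\le2\ell|\nabla^2W|$. Since $|U|\ge\gamma$, what remains is at most
$$b|g|+\frac{|g|^2}{2\gamma}\le\frac{b^2\gamma}2+\frac{|g|^2}{\gamma}\le\frac{b^2\gamma}2+\frac{4\ell^2|\nabla^2W|^2}{\gamma}.$$

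Add the two bounds, integrate over $[0,s]$, and use (10):
$$\mathbb E|U_s(x_s)|-\mathbb E|U_0(x_0)|\le\frac{6\sqrt2\,\delta\sigma}{\sqrt\epsilon}+\frac{\delta^2\gamma}2+\frac{64\,\delta^2\sigma^2}{\epsilon^4\gamma}.$$
At the endpoints, $|U_s(x_s)|\ge|f^*-c|$ and
$$\mathbb E|U_0(x_0)|\le\mathbb E|f(\Xi)-c|+\gamma+2\delta\sigma/\epsilon^{3/2}.$$
Since $\delta^2\le\epsilon\le1/4$, the total error is at most
$$\big(6\sqrt2\,\epsilon^{3/2}+1+8+8+2\sqrt\epsilon\big)\frac{\delta\sigma}{\epsilon^2}\le\frac{20\,\delta\sigma}{\epsilon^2}.$$
This proves (7).

**Step 4: general $f$.** Trigonometric sums are dense in $L_2$ of the law of $\Xi$. Choose such sums $f_m\to f$. Each derivative of $h_{v_*}$ at zero is the inner product of $f$ with a polynomial times an exponential of a linear form, so it is continuous in $f$. Hence $f_m^*\to f^*$ almost surely. By linearity and (6), $(f_m^*)$ is Cauchy in $L_2$, so it also converges in $L_2$. All three inequalities pass to the limit. ∎

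### A.2 Proof of Theorem 3.1

We may assume $p<1$. Then some law $Q$ on $\mathbb R^J$ satisfies (C1)–(C3). Replace $\xi_i$ by an independent draw from $Q$ whenever its conditional law violates a condition, which is an $\mathcal F_{i-1}$-measurable event. Use draws from $Q$ for $i>n$ as well, and add the draws to the filtration.

The new sequence satisfies Lemma A.1 with $\theta=\Gamma^{-1/2}\mu$ and with $\delta$ replaced by $\delta'=\delta\sqrt{n/s}\le2\delta/\sqrt3$. Take $f(x)=F(\Gamma^{1/2}x/s)$. Since $v_*=s^2/t$, the variable $f(\Xi)$ has the law of $F(G)$, and $h_{v_*}(x)=\beta_F(\Gamma^{1/2}x/s)$.

Thus $F^*:=f^*$ equals $\hat F$ unless a replacement occurs at some $i\le n$, or $N>n$. Chebyshev's inequality gives $\Pr(N>n)\le1/(\epsilon^2n)$. Part (i) now follows from (5)–(7).

For (ii), note that $\sum_dF_d^*=1$. The $\ell_1$ distance between $(F_d^*)_d$ and its normalized positive part is
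$$2\sum_d(F_d^*)_-=\sum_d\big(|F_d^*|-F_d^*\big).$$
The total variation distance in question is therefore at most
$$\bar p+\frac12\sum_d\Big(\mathbb E|F_d^*|-\mathbb EF_d^*+|\mathbb EF_d^*-\mathbb EF_d(G)|\Big).$$
Apply (i) with $c=0$, using $F_d\ge0$. The bound becomes
$$\bar p+\frac12\Big(\frac{24}{\epsilon^2}+\frac4{\sqrt\epsilon}\Big)\delta\sum_d\sigma_{F_d}.$$
Finally, $\sum_d\sigma_{F_d}\le\sum_d\sqrt{\mathbb EF_d(G)}\le\sqrt D$. Inequality (3) is the case $D=2$. ∎

## B Proofs of the remaining results in Section 3

At a null law, a contrast $a^\top\psi_n$ splits as $\psi^X+\psi^Y$, where $\psi^X=a^\top(m_1-m_0)(X)$. We have $\mathbb E\psi^X=0$ and $\mathbb E[\psi^Y\mid X,A]=0$. Moreover, (1) shows that
$$\mu_{V_n}(P)=\mathbb E_P\psi_n\quad\text{for every }P\ll P_n\text{ with the propensity of }P_n.\tag{12}$$

### B.1 Proof of Theorem 3.4

**(a) implies (b).** For a contrast of unit variance, Cauchy–Schwarz gives
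$$\mathbb E_{P_n}\big[|a^\top\psi_n|\mathbf 1\{|a^\top\psi_n|>c\sqrt n\}\big]\le P_n(|a^\top\psi_n|>c\sqrt n)^{1/2}.$$
By (4) and a diagonal argument, there is $\delta_n\to0$ such that $\Sigma_n^{-1/2}\psi_n$ satisfies (C3) under $P_n$.

Use the features $\psi_n(Z_i)$ and $\Gamma=(1+r_n)\Sigma_n$. Under every $P\in\mathcal N_n(r_n)$, the bias is zero by (12), (C2) holds, and (C3) holds with $2\delta_n$ once $r_n\le1$. Choose $\epsilon_n\to0$ with $\delta_n/\epsilon_n^2\to0$ and $n\epsilon_n^2\to\infty$. Theorem 3.1 gives (b) with $t_n=t/(1+r_n)$.

**(b) implies (c)** is immediate.

**(c) implies (a).** Suppose (4) fails. Along a subsequence there are $c>0$ and contrasts of unit variance with $P_n(|\psi^X+\psi^Y|>2c\sqrt n)\ge4c/n$. After changing the sign of $a$ if needed, one of the events $\{\psi^X>c\sqrt n\}$ and $\{\psi^Y>c\sqrt n\}$ has probability at least $c/n$. Call it $S$. Both components have variance at most one, so $P_n(S)\le1/(c^2n)$.

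In the rest of the proof, unmarked expectations are under $P_n$. Consider laws
$$dP_{w,g}=\frac{w(X)\{1+g(Z)\}}{\mathbb Ew}\,dP_n,$$
where $1/2\le w\le1$, $g\ge-1/2$, $\mathbb E[g\mid X,A]=0$ and $w(1+g)\le1$. They have the propensity of $P_n$. By (12),
$$a^\top\mu_{V_n}(P_{w,g})=\frac{\mathbb E[w\psi^X]+\mathbb E[wg\psi^Y]}{\mathbb Ew}.$$

If $S=\{\psi^X>c\sqrt n\}$, take $w=1-\mathbf 1_S/2$ and $g=0$. The contrast has absolute value at least $c^2/(2\sqrt n)$.

If $S=\{\psi^Y>c\sqrt n\}$, take
$$g=-\tfrac12\{\mathbf 1_S-P_n(S\mid X,A)\},\qquad w=\big\{1+\tfrac12\max_{a'}P_n(S\mid X,A=a')\big\}^{-1}.$$
The contrasts at $P_{w,0}$ and $P_{w,g}$ differ by $\mathbb E[w\psi^Y\mathbf 1_S]/(2\mathbb Ew)\ge c^2/(3\sqrt n)$. So one of them has absolute value at least $c^2/(6\sqrt n)$.

In both cases $1-\mathbb Ew\le P_n(S)/(2\underline\pi)$. After a further change of sign, we have a constant $C$ and, for large $n$, laws $P_n'\in\mathcal N_n(C/n)$ with $a^\top\mu_{V_n}(P_n')\ge c^2/(6\sqrt n)$. The likelihood ratio of $n$ observations is at most $e^C$, so every test satisfies
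$$\mathbb E_{P_n'}\varphi_n\le e^C\,\mathbb E_{P_n}\varphi_n.\tag{13}$$

Suppose a sequence with $t_n\ge\kappa_0n$, $\kappa_0>0$, were attainable on $\mathcal N_n(C/n)$. Let $\Phi$ be the standard normal distribution function and $z_{1-\alpha}$ its quantile. The Gaussian test $\mathbf 1\{\sqrt{t_n}\,a^\top G>z_{1-\alpha}\}$ has size $\alpha$. Its power at $P_n'$ is at least $\Phi(\sqrt{\kappa_0}\,c^2/6-z_{1-\alpha})$. The ratio of this bound to $\alpha$ tends to infinity as $\alpha\to0$. For a small fixed $\alpha$ it exceeds $e^C$, which contradicts (13). ∎

### B.2 Proof of Proposition 3.5

We first note that
$$\sup_{J,\lambda}|H_J((1+e)\lambda)-H_J(\lambda)|\to0\quad\text{as }e\to0.\tag{14}$$
It suffices to check this along subsequences. For fixed $J$, the function $H_J$ is continuous on $[0,\infty]$. If $J\to\infty$ and $\lambda/\sqrt{2J}\to x\in[0,\infty]$, both terms tend to $\Phi(x-z_{1-\alpha})$, by the central limit theorem and monotonicity in $\lambda$.

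The conditional mean of $1+\mu^\top\Sigma_n^{-1}\psi_n$ given $(X,A)$ depends only on $X$. So $P_{n,\mu}$ has the propensity of $P_n$, and (12) shows that its witness is $\mu$.

Fix $\epsilon\in(0,1/4]$, and now take $s=(1+\epsilon)n$. A sample of size $N\sim\mathrm{Poisson}(s)$ contains at least $n$ observations with probability tending to one. It therefore suffices to bound the power of tests on that sample.

Put $\xi_i=\Sigma_n^{-1/2}\psi_n(Z_i)$. Let $\Pi'$ be the law of $\vartheta=\Sigma_n^{-1/2}\mu$ under $\Pi_n(\cdot\mid\mathcal U_n)$. The mixture likelihood ratio is
$$L=\int\prod_{i\le N}(1+\vartheta^\top\xi_i)\,\Pi'(d\vartheta).$$
This is $f^*$ in Lemma A.1, with $\theta=0$ and
$$f(x)=\int e^{\vartheta^\top x-v_*|\vartheta|^2/2}\,\Pi'(d\vartheta).$$
As in Section B.1, the hypotheses of the lemma hold with $\delta\to0$.

Put $\lambda'=v_*\lambda_n/n$. A coordinate $\omega_1$ of a uniform unit vector in $\mathbb R^J$ satisfies $\mathbb Ee^{x\omega_1}\le e^{x^2/(2J)}$. Hence
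$$\mathbb Ef(\Xi)^2=\iint e^{v_*\vartheta^\top\vartheta'}\,d\Pi'\,d\Pi'\le\Pi_n(\mathcal U_n)^{-2}e^{\lambda'^2/(2J_n)}=O(1).$$
Since $\mathbb EL=\mathbb Ef(\Xi)=1$, inequality (7) gives
$$\mathbb E(L-c)_+\le\mathbb E(f(\Xi)-c)_++o(1)$$
uniformly in $c$. Replacing $\Pi'$ by the uniform law on the sphere changes $f$ by $o(1)$ in $L_1$. The resulting function $f^\circ$ is a strictly increasing function of $|x|$.

Let $c\le1/\alpha$ be the $(1-\alpha)$-quantile of $f^\circ(\Xi)$. The average power of a test $\varphi$ is
$$\mathbb E[\varphi L]\le c\,\mathbb E\varphi+\mathbb E(L-c)_+\le c\alpha+\mathbb E(f^\circ(\Xi)-c)_++o(1)=H_{J_n}(\lambda')+o(1).$$
The last equality holds because $\{f^\circ>c\}$ is the chi-square rejection region. Since $\lambda'=(1+3\epsilon)(1+\epsilon)\lambda_n$, letting $\epsilon\to0$ and using (14) completes the proof. ∎

## C Proofs for Sections 4 and 5

### C.1 Proof of Corollary 4.1

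The first claim is Theorem 3.1(ii) with $D=2$. For each $S$, the variable $T_S(G)$ has law $\chi^2_j(T_S(\mu))$. By a union bound under the null, the critical value of $\max_ST_S(G)$ is at most $\chi^2_{j,1-\alpha/|\mathcal S|}$. The maximum dominates each $T_S(G)$, which gives the power bound. ∎

### C.2 Proof of Corollary 5.1

Constants $C$ depend only on $B$. For functions on the cells, put $\langle f,g\rangle=M^{-1}\sum_yf(y)g(y)$, with norm $\|\cdot\|$. Let $z_f$ be the feature obtained by replacing $k_V$ by $f$. Adding a constant to $f$ does not change $z_f$. Contrasts therefore correspond bijectively to functions with $\langle f,1\rangle=0$.

For $Q\in\mathcal M_B$, let $K_Q(f)=\mathbb E_Qz_f^2$, computed with the nuisances of $Q$. Then
$$K_Q(f)=\mathbb E_{Q_X}\Big[\sum_a\frac{\langle p_a,f^2\rangle-\langle p_a,f\rangle^2}{\pi(a\mid X)}+\langle p_1-p_0,f\rangle^2\Big],\tag{15}$$
where $p_a=p_a(\cdot\mid X)$. For centered $f$, each conditional variance in (15) is at least $\|f\|^2/B$. Hence
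$$K_Q(f)\ge\operatorname{Var}_Qz_f\ge4\|f\|^2/B.\tag{16}$$

Expanding (15) gives
$$K_Q(f)=M^{-1}\sum_yd(y)f(y)^2+M^{-2}\sum_{y,y'}r(y,y')f(y)f(y').$$
Each coefficient $d(y)$ or $r(y,y')$ is a $Q_X$-average of a bounded Lipschitz function of $\pi(1\mid X)$, $p_a(y\mid X)$ and $p_a(y'\mid X)$. Changing every coefficient by at most $e$ changes $K_Q(f)$ by at most $2e\|f\|^2$.

**(i)** Write $P=P_n$. Let $Q$ combine the true covariate law with the fitted nuisances. The Lipschitz property gives
$$|K_P(f)-K_Q(f)|\le C(e_\pi+e_m)\|f\|^2 .$$
Hoeffding's inequality and a union bound over the coefficients give, uniformly in $f$,
$$|K_{\hat P}(f)-K_Q(f)|=O_p\big(\sqrt{\log M/n_\eta}\big)\|f\|^2 .$$
Next, $K_Q(f)=\mathbb E_Q\hat z_f^2$ and $\hat z_f^2\le C\{f(Y)^2+\|f\|^2\}$. Comparing the densities $\pi p_a$ and $\hat\pi\hat p_a$ cell by cell gives
$$|\mathbb E_P\hat z_f^2-K_Q(f)|\le C(e_\pi+e_m)\|f\|^2 .$$
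By (16), the three forms $K_P(f)$, $K_{\hat P}(f)$ and $\mathbb E_P\hat z_f^2$ agree up to factors $1+o_p(1)$, uniformly in $f$. So (C2) holds with probability tending to one if $\epsilon\to0$ slowly.

By (1), the bias of $\hat z_f$ is at most $2Be_\pi e_m\|f\|$. Also $|\hat z_f|\le C\|f\|_\infty\le C\sqrt M\|f\|$. Thus (C1) and (C3) hold whenever
$$\delta\ge C\big(\sqrt n\,e_\pi e_m+\sqrt{M/n}\big).$$
The right side is $o_p(1)$. Choose a deterministic $\delta_n\to0$ that exceeds it with probability tending to one. Let $\epsilon\to0$ slowly enough that also $\delta_n/\epsilon^2\to0$ and $n\epsilon^2\to\infty$.

Given the pilot sample, (3) shows that the rejection probability is $H_J(t\mu^\top\Gamma^{-1}\mu)+o_p(1)$. The matrix of $K_P$ is $\Sigma_V+\mu\mu^\top$, so
$$t\,\mu^\top\Gamma^{-1}\mu=(1+o_p(1))\frac{n\Lambda_V}{1+\Lambda_V}.$$
Along subsequences with $\Lambda_V\to0$, the claim follows from (14) and bounded convergence. Along subsequences with $\Lambda_V$ bounded away from zero, both powers tend to one, because $n/\sqrt J\to\infty$.

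**(iii)** By (16), a contrast of unit variance is bounded by $C\sqrt M$. So $J=o(n)$ implies (4).

Otherwise $M\ge cn$ along a subsequence, for some $c>0$. Let $f$ be the indicator of a set $E$ of $\lceil M/n\rceil$ cells, and put $q=|E|/M$. Then $q$ is of exact order $1/n$. We have $\operatorname{Var}z_f\le Cq$ and $P_n(Y\in E)\ge q/B$. On $\{Y\in E\}$ we have $|z_f|\ge1-Cq$. Hence (4) fails.

**(ii)** Write $\mu^\top\Sigma_n^{-1}\psi_n=z_{f_\vartheta}$, where $\vartheta=\Sigma_n^{-1/2}\mu$ and $f_\vartheta$ is centered. By (16), each map $\vartheta\mapsto f_\vartheta(y)$ is linear with norm at most $C\sqrt M$. The spherical moment bound of Section B.2 and a union bound give
$$\Pi_n\big(\|f_\vartheta\|_\infty>n^{-1/8}\big)\le2M\exp\{-n^{3/4}/(C\lambda_n)\}\to0 .$$
Apply Proposition 3.5, using (iii), with $\mathcal U_n$ the complementary event. Some $\mu\in\mathcal U_n$ then has power at most $H_J(\lambda_n)+o(1)$.

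For such $\mu$, the density $dP_{n,\mu}/dP_n$ is $1+o(1)$ uniformly. So $P_{n,\mu}\in\mathcal M_{2B}$ for large $n$. By (15) and (16), $K_{P_{n,\mu}}=(1+o(1))K_{P_n}$. Since $\mu^\top\Sigma_n^{-1}\mu=\lambda_n/n\to0$, it follows that $n\Lambda_V(P_{n,\mu})=(1+o(1))\lambda_n$. ∎
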